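\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\OO}{\mathcal{O}}

\title{Symmetric Bessmertny{\u\i} Realizations in Partially Commuting Variables in Characteristic 2 - Cliques and Homology}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In characteristic $2$, the rational functions of $n$ commuting variables form a $2^n$-dimensional space over the field of constants, and those with a symmetric Bessmertny{\u\i} realization form a subspace of dimension $n+1$. We solve the realization problem, over every field of characteristic $2$, when the pairs of variables that commute are prescribed by a graph and rational functions are taken in the universal skew field of fractions. If the ground field is perfect, the symmetric functions modulo traces have a basis indexed by the cliques of the graph, and the realizable ones are spanned by the cliques with at most one vertex. For palindromic symmetry, the cliques are replaced by the reduced mod $2$ homology of the clique complex: all self-adjoint functions are realizable if and only if this homology vanishes in positive dimensions. We also show that the realizable functions are exactly the values of self-adjoint free rational functions. Finally, we solve the corresponding field extension problem. Its answer is always positive for ordinary symmetry, but can be negative for palindromic symmetry.
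\end{abstract}

{\small\textit{MSC2020:} Primary 15A54; Secondary 15A22, 16K40, 16W10, 16W25, 05E45, 93B15}

\section{Introduction}
Let $\F$ be a field of characteristic $2$, let $\Gamma$ be a simple graph on the vertices $1,\ldots,n$, and set $z=(z_1,\ldots,z_n)$. We write $\F[z]_\Gamma$ for the $\F$-algebra generated by $z_1,\ldots,z_n$ subject only to the relations
\[z_iz_j=z_jz_i\quad\text{for each edge }\{i,j\}\text{ of }\Gamma.\]
This algebra has a universal skew field of fractions (see Sec.\ \ref{sec:diff}), denoted by $\D=\F(z)_\Gamma$. For the complete graph, $\D$ is the usual field $\F(z)$. For the graph with no edges, it is the free skew field of noncommutative rational functions.

\begin{definition}
Given $\epsilon\in\{0,1\}^n$, let $*$ be the $\F$-linear involution of $\D$ with
\[z_i^*=z_i+\epsilon_i,\qquad (fg)^*=g^*f^*.\]
For matrices, put $[F_{ij}]^*=[F_{ji}^*]$. We call $F$ \textbf{self-adjoint} if $F^*=F$. An element of the form $g+g^*$ with $g\in\D$ is called a \textbf{trace}.
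\end{definition}

The choice $\epsilon=\mathbf 0$ gives ordinary symmetry, which for commuting variables is $F^T=F$. The choice $\epsilon=\mathbf 1=(1,\ldots,1)$ gives palindromic symmetry, because the variables $u_i=1+z_i^{-1}$ then satisfy $u_i^*=u_i^{-1}$. For instance, in one variable, multiplying a self-adjoint pencil $A_0+zA_1$ by $1+u$ produces the palindromic pencil $A_0^T+uA_0$.

\begin{definition}
Let $d\geq1$. A matrix $F\in\D^{k\times k}$ has a \textbf{self-adjoint realization of degree at most $d$} if
\[F=A/A_{22}=A_{11}-A_{12}A_{22}^{-1}A_{21},\]
where $A=[A_{ij}]_{i,j=1,2}$ is a self-adjoint matrix over $\F[z]_\Gamma$ with entries of degree at most $d$, and $A_{22}$ is invertible over $\D$. For $d=1$, so that $A=A_0+z_1A_1+\cdots+z_nA_n$, this is a \textbf{symmetric Bessmertny\u{\i} realization {\upshape(}SBR{\upshape)}}. If also $\epsilon=\mathbf 0$ and $A_0=0$, it is a \textbf{homogeneous} one \textbf{{\upshape(}hSBR{\upshape)}}.
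\end{definition}

The next theorem is due to Elsinger, Orzel, and Welters \cite{EOW}, who built on work of Grenet, Monteil, and Thomass\'e \cite{GMT}. We state it in the form given by Sinha Babu and Welters \cite{SW}, who found a short proof by differential algebra.

\begin{theorem}[\cite{EOW,SW}]\label{thm:known}
Let $\Gamma$ be complete and $\epsilon=\mathbf 0$. A symmetric matrix over $\F(z)$ has an SBR if and only if its diagonal entries lie in
\[\F(z^2)+z_1\F(z^2)+\cdots+z_n\F(z^2),\qquad z^2=(z_1^2,\ldots,z_n^2).\]
\end{theorem}

It is observed in \cite{SW} that this subspace has dimension $n+1$ over $\F(z^2)$, whereas $\F(z)$ has dimension $2^n$. The corresponding numbers for hSBRs are $n$ and $2^{n-1}$. The simplest function without an SBR is $z_1z_2$, which is symmetric only because $z_1$ and $z_2$ commute. This suggests the question studied here: \emph{how does the obstruction depend on which variables commute, and what do these dimensions count?} The answer involves the following complex.

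\begin{definition}
A \textbf{clique} is a set, possibly empty, of pairwise adjacent vertices of $\Gamma$. Let $C_s$ be the $\F_2$-vector space whose basis is the set of cliques with $s$ vertices, and write $|\xi|=s$ for $\xi\in C_s$. Let $H_s(\Gamma,\epsilon)$ be the homology at $C_s$ of the boundary map
\[\partial_\epsilon c=\sum_{i\in c}\epsilon_i\,(c\setminus\{i\}).\]
For a clique $c=\{i_1<\cdots<i_s\}$ put
\[z_c=z_{i_1}z_{i_2}\cdots z_{i_s},\qquad y_c=z_{i_1}z_{i_2}^*z_{i_3}z_{i_4}^*\cdots\quad(s\text{ factors}),\]
and define $z_\xi$ and $y_\xi$ for chains $\xi$ by linearity.
\end{definition}

If $\epsilon=\mathbf 0$, then $H_s=C_s$ and $y_c=z_c$. If $\epsilon=\mathbf 1$, then $H_s=\widetilde H_{s-1}(X_\Gamma;\F_2)$, where $X_\Gamma$ is the \emph{clique complex}, whose simplices are the nonempty cliques. We will see that $y_\xi$ is self-adjoint whenever $\xi$ is a cycle.

Fix a basis $\Lambda$ of $\F$ over its subfield of squares, with $1\in\Lambda$. Thus $\Lambda=\{1\}$ if $\F$ is perfect. Fix also a set $\Xi$ of cycles consisting of representatives of a basis of each $H_s(\Gamma,\epsilon)$. When $\epsilon=\mathbf 0$, we take $\Xi$ to be the set of cliques. Our main result is the following expansion.

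\begin{theorem}\label{thm:expansion}
Every self-adjoint $f\in\D$ can be written as a finite sum
\begin{equation}\label{eq:expansion}
f=g+g^*+\sum_{\xi\in\Xi}\sum_{\lambda\in\Lambda}\lambda\,q_{\xi\lambda}\,y_\xi\,q_{\xi\lambda}^*,\qquad g,\,q_{\xi\lambda}\in\D,
\end{equation}
and the coefficients $q_{\xi\lambda}=q_{\xi\lambda}(f)$ are uniquely determined by $f$.
\end{theorem}

These coefficients decide realizability. To state all of our criteria we need three more pieces of notation. First, $\partial/\partial z_i$ is the $\F$-linear derivation of $\D$ with $\partial z_j/\partial z_i=\delta_{ij}$. Second, $\OO$ is the subring of the free skew field generated by the free algebra $\F\langle z\rangle$ and the entries of $S^{-1}$, where $S$ runs over the matrices over $\F\langle z\rangle$ that become invertible over $\D$. These free rational functions can be evaluated in $\D$, which gives a homomorphism $\pi:\OO\to\D$. Third, for connected $\Gamma$, let $\D_0$ be the skew subfield generated over $\F$ by the quotients $z_i^{-1}z_j$, and let $\D_s=z_1^s\D_0$. For complete $\Gamma$, this is the space of homogeneous rational functions of degree $s$.

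\begin{theorem}\label{thm:realization}
Let $F\in\D^{k\times k}$ be self-adjoint. Then:
\begin{itemize}
\item[(a)] For $d\geq1$, $F$ has a self-adjoint realization of degree at most $d$ if and only if $q_{\xi\lambda}(F_{ll})=0$ for all $l$, all $\lambda\in\Lambda$, and all $\xi\in\Xi$ with $|\xi|>d$.
\item[(b)] $F$ has an SBR if and only if $F=\pi(\widetilde F)$ for some self-adjoint $\widetilde F\in\OO^{k\times k}$.
\item[(c)] If $\epsilon=\mathbf 0$, then $F$ has an SBR if and only if $\partial^2F_{ll}/\partial z_i\partial z_j$ is a trace for every $l$ and every edge $\{i,j\}$.
\item[(d)] If $\epsilon=\mathbf 0$ and $\Gamma$ is connected, then $F$ has an hSBR if and only if it has an SBR and $F\in\D_1^{k\times k}$.
\end{itemize}
\end{theorem}

For complete $\Gamma$ and $\epsilon=\mathbf 0$ all traces are zero, and we recover Theorem \ref{thm:known} and its homogeneous version. Statement (b) appears to be new even in that case. It identifies the obstruction of \cite{EOW} as the obstruction to lifting a symmetric function to a symmetric noncommutative one.

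We give two applications. The first identifies the graphs for which no obstruction occurs.

\begin{corollary}\label{cor:graphs}
The following statements hold.
\begin{itemize}
\item[(i)] For $\epsilon=\mathbf 0$, every self-adjoint matrix over $\D$ has an SBR if and only if $\Gamma$ has no edges.
\item[(ii)] For $\epsilon=\mathbf 0$ and $\Gamma$ connected, every self-adjoint matrix over $\D_1$ has an hSBR if and only if $\Gamma$ has no triangles.
\item[(iii)] For $\epsilon=\mathbf 1$, every self-adjoint matrix over $\D$ has an SBR if and only if $H_s(X_\Gamma;\F_2)=0$ for all $s\geq1$.
\end{itemize}
\end{corollary}

To quantify this, suppose $\F$ is perfect. The self-adjoint elements modulo traces form a vector space over $\D$ under $q\cdot f=qfq^*$. For $\epsilon=\mathbf 0$, its dimension is the number of cliques of $\Gamma$, while the realizable subspace always has dimension $n+1$. So the number $2^n$ in \cite{SW} counts the cliques of the complete graph. Likewise, $2^{n-1}$ counts its cliques of odd size (see Lemma \ref{lem:homogeneous}). For $\epsilon=\mathbf 1$, the realizable subspace has codimension $\sum_{s\geq1}\dim H_s(X_\Gamma;\F_2)$. Thus the palindromic obstruction is absent for commuting variables and for free variables, but appears for suitable graphs in between.

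The second application concerns field extensions. For commuting variables and ordinary symmetry, it is proved in \cite{SW} that enlarging $\F$ or adjoining variables never makes a non-realizable function realizable. The next theorem determines exactly when this remains true for SBRs.

\begin{theorem}\label{thm:extension}
Let $\K$ be a field extension of $\F$. Let $\Gamma'$ be a graph on $1,\ldots,N$ whose induced subgraph on $1,\ldots,n$ is $\Gamma$, let $\epsilon'\in\{0,1\}^N$ extend $\epsilon$, and put $w=(z_1,\ldots,z_N)$. The following are equivalent:
\begin{itemize}
\item[(i)] Every square matrix over $\F(z)_\Gamma$ with an SBR over $\K(w)_{\Gamma'}$ has an SBR over $\F(z)_\Gamma$.
\item[(ii)] The map $H_s(\Gamma,\epsilon)\to H_s(\Gamma',\epsilon')$ is injective for every $s\geq2$.
\end{itemize}
In particular, {\upshape(i)} holds if $\epsilon'=\mathbf 0$ or if $\Gamma'=\Gamma$.
\end{theorem}

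\begin{example}
Let $\Gamma$ be the square with edges $12,23,34,14$, let $\epsilon=\mathbf 1$, and put
\[f=(z_1+z_3)(z_2+z_4).\]
The sum $\xi$ of the four edges generates $H_1(X_\Gamma;\F_2)$, and $f=y_\xi+(z_2+z_3)$. Hence $f$ is self-adjoint and has no SBR. Now adjoin a variable $z_5$ that commutes with the other four and satisfies $z_5^*=z_5+1$. Then $f=z_5f+(z_5f)^*$ is a trace, so it has an SBR in five variables. Note also that $\partial^2f/\partial z_i\partial z_j=1=z_1+z_1^*$ for every edge, so Theorem \ref{thm:realization}(c) does not extend to $\epsilon=\mathbf 1$.
\end{example}

Apart from \cite{EOW,SW}, the closest earlier results that we know are in characteristic $0$. Helton, McCullough, and Vinnikov \cite{HMV} construct symmetric realizations of symmetric free rational functions over $\mathbb R$ that are regular at the origin. The case of Corollary \ref{cor:graphs}(i) with no edges is a characteristic $2$ counterpart of this. Klep, Vinnikov, and Vol\v{c}i\v{c} \cite{KVV} construct the universal skew field for complete multipartite graphs and discuss its differential calculus and realizations. For general $\Gamma$, we obtain $\D$ from a theorem of Jaikin-Zapirain \cite{JZ}. The use of derivations and the description of SBRs as an ample hull come from \cite{SW}. We combine these ideas with Cohn's theory of skew fields \cite{C95,C06} and with universal derivations as in Bergman and Dicks \cite{BD}.

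The paper proceeds as follows. Sec.\ \ref{sec:diff} constructs the derivations we need, and Sec.\ \ref{sec:traces} uses them to compute the effect of adjoining variables on self-adjoint elements modulo traces. Theorem \ref{thm:expansion} follows in Sec.\ \ref{sec:expansion}. In Sec.\ \ref{sec:schur} we relate this computation to Schur complements. Theorem \ref{thm:realization} and Corollary \ref{cor:graphs} are proved in Sec.\ \ref{sec:realization}, and Theorem \ref{thm:extension} in Sec.\ \ref{sec:extension}. Two auxiliary lemmas are proved in the appendix.

\section{Differential Algebra in Partially Commuting Variables}\label{sec:diff}
Our references for skew fields are \cite{C95,C06}.

\begin{definition}
A skew field $U$ that contains a ring $R$ and is generated by it is a \textbf{universal skew field of fractions} of $R$ if every square matrix over $R$ that becomes invertible under some homomorphism to a skew field is invertible over $U$.
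\end{definition}

We use three known facts.
\begin{itemize}
\item[(F1)] Two skew fields generated by homomorphic images of $R$ are isomorphic over $R$ if the same square matrices over $R$ become invertible in both. If $U$ is universal, then any homomorphism $\pi$ from $R$ to a skew field extends to the subring of $U$ generated by $R$ and the entries of all $S^{-1}$, where $S$ is a matrix over $R$ with $\pi(S)$ invertible \cite[Sec.\ 7.2]{C06}.
\item[(F2)] For skew fields $E\subseteq K$, let $K_E\langle x\rangle$ be the ring generated by $K$ and $x$ subject only to $xe=ex$ for $e\in E$. It is a free ideal ring \cite[Sec.\ 5.4]{C95}. Hence it has a universal skew field of fractions $U$, and a homomorphism from $K_E\langle x\rangle$ to any ring extends to $U$ provided that it inverts all matrices that are invertible over $U$ \cite[Sec.\ 7.5]{C06}.
\item[(F3)] Let $G$ be a residually torsion-free nilpotent group with a two-sided invariant total order (such an order always exists). Then the skew subfield generated by $\F[G]$ in the Malcev--Neumann series field $\F((G))$ is a universal skew field of fractions of $\F[G]$. Indeed, it is the unique Hughes-free skew field of fractions \cite{Hug}, which is universal by \cite[Theorem 1.1]{JZ}.
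\end{itemize}

The first lemma is a routine consequence of these facts and is proved in the appendix.

\begin{lemma}\label{lem:field}
The algebra $\F[z]_\Gamma$ has a universal skew field of fractions $\F(z)_\Gamma$, and $*$ extends to it. In the setting of Theorem \ref{thm:extension}, the skew subfield of $\K(w)_{\Gamma'}$ generated by $\F$ and $z_1,\ldots,z_n$ is $\F(z)_\Gamma$. Elements of $\K$ that are linearly independent over $\F$ remain so over $\F(z)_\Gamma$.
\end{lemma}

A \emph{derivation} from a ring $R$ to an $R$-bimodule is an additive map $\Delta$ with $\Delta(ab)=\Delta(a)b+a\Delta(b)$. Signs play no role in characteristic $2$, so for a matrix $S$ that is invertible over $R$ we have, entrywise,
\begin{equation}\label{eq:inverse}
\Delta(S^{-1})=S^{-1}\Delta(S)S^{-1}.
\end{equation}
In particular, a derivation on a skew field is determined by its values on generators.

\begin{proposition}\label{prop:derivation}
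Let $v$ be a vertex. Let $K\subseteq\D$ be the skew subfield generated over $\F$ by the $z_j$ with $j\neq v$, and let $E\subseteq K$ be the one generated over $\F$ by the $z_j$ with $j$ adjacent to $v$. There is a derivation
\[\Delta_v:\D\to\D\otimes_E\D\quad\text{with}\quad\Delta_v(K)=0,\quad\Delta_v(z_v)=1\otimes1.\]
\end{proposition}

\begin{proof}
Let $U$ be the universal skew field of fractions of $K_E\langle x\rangle$. Since $z_v$ commutes with $E$, there are homomorphisms
\[\F[z]_\Gamma\longrightarrow K_E\langle x\rangle\longrightarrow\D,\qquad z_v\mapsto x\mapsto z_v,\]
fixing $\F$ and the other variables. A matrix over $\F[z]_\Gamma$ that is invertible over $U$ is invertible over $\D$, because $\D$ is universal. The converse holds because $U$ is universal. The image of $\F[z]_\Gamma$ generates $U$, so (F1) gives an isomorphism $U\cong\D$ that fixes $K$ and sends $x$ to $z_v$.

Now make $\D\oplus(\D\otimes_E\D)$ into a ring by $(a,u)(b,u')=(ab,au'+ub)$. The assignments $a\mapsto(a,0)$ for $a\in K$ and $x\mapsto(z_v,1\otimes1)$ define a homomorphism on $K_E\langle x\rangle$, because $e\otimes1=1\otimes e$ for $e\in E$. A matrix that is invertible modulo an ideal of square zero is invertible. Hence, by (F2), this homomorphism extends to $\D$. Its first component is the identity, and its second component is the required derivation.
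\end{proof}

Composing $\Delta_v$ with the multiplication map $\D\otimes_E\D\to\D$ gives $\partial/\partial z_v$.

\section{Self-Adjoint Elements Modulo Traces}\label{sec:traces}
In this section, $R$ is an $\F$-algebra with an $\F$-linear involution. A \emph{$*$-bimodule} is an $R$-bimodule $V$ with an additive involution satisfying $(aub)^*=b^*u^*a^*$. Define
\[\T(V)=\{u\in V:u^*=u\}\,/\,\{u+u^*:u\in V\}.\]
This is a left $R$-module under $a\cdot[u]=[aua^*]$, since for $u=u^*$ the cross term $aub^*+bua^*$ is a trace. The construction is classical in the theory of forms in characteristic $2$ (cf.\ \cite[Sec.\ 8.2]{Tits}), and it underlies the ample subspaces of \cite{McC}.

The map $u\mapsto u+u^*$ has square zero, and $\T(V)$ is its homology. Therefore a short exact sequence $0\to V'\to V\to V''\to0$ of $*$-bimodules gives a periodic exact sequence of $R$-modules
\begin{equation}\label{eq:periodic}
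\cdots\to\T(V')\to\T(V)\to\T(V'')\to\T(V')\to\cdots.
\end{equation}
The connecting map lifts a self-adjoint element of $V''$ to some $u\in V$ and returns $[u+u^*]$.

A $*$-stable $\F$-subspace $M\subseteq R$ is a $*$-bimodule over $\F$. Thus $\T(M)$ is an $\F$-vector space with $\lambda\cdot[m]=[\lambda^2m]$.

\begin{definition}
A $*$-stable $\F$-subspace $M\subseteq R$ is a \textbf{model} of $R$ if the map
\[R\otimes_\F\T(M)\to\T(R),\qquad a\otimes[m]\mapsto[ama^*],\]
is bijective.
\end{definition}

If $\F\subseteq K\subseteq R$ and $K$ is a $*$-stable skew subfield, then $R\otimes_KR$ is a $*$-bimodule with $(a\otimes b)^*=b^*\otimes a^*$.

\begin{lemma}\label{lem:tensor}
If $M$ is a model of $K$, then the $R$-linear map
\[R\otimes_\F\T(M)\to\T(R\otimes_KR),\qquad a\otimes[m]\mapsto[am\otimes a^*],\]
is bijective.
\end{lemma}

\begin{proof}
Choose a basis $(a_\alpha)$ of $R$ as a right $K$-space. Then $(a_\alpha^*)$ is a basis of $R$ as a left $K$-space, so each element of $R\otimes_KR$ is uniquely a finite sum $\sum a_\alpha k_{\alpha\beta}\otimes a_\beta^*$ with $k_{\alpha\beta}\in K$. The involution replaces the matrix $[k_{\alpha\beta}]$ by its adjoint. A self-adjoint matrix is a trace exactly when its diagonal entries are traces. Hence the diagonal identifies $\T(R\otimes_KR)$ with $\bigoplus_\alpha\T(K)$.

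Our map sends $a_\alpha k\otimes[m]$ to $[kmk^*]$ in the summand $\alpha$. It is therefore a direct sum of copies of the bijection $K\otimes_\F\T(M)\to\T(K)$.
\end{proof}

The next proposition is the main step of the paper.

\begin{proposition}\label{prop:model}
Let $\F\subseteq E\subseteq K\subseteq R$, where $E$ and $K$ are $*$-stable skew subfields with respective models $M_E\subseteq M_K$. Let $x_1,\ldots,x_r\in R$ commute with $E$ and satisfy $x_i^*=x_i+\epsilon_i$ with $\epsilon_i\in\{0,1\}$. Assume that:
\begin{itemize}
\item[(i)] There are derivations $\Delta_i:R\to R\otimes_ER$ with $\Delta_i(K)=0$ and $\Delta_i(x_j)=\delta_{ij}\,1\otimes1$.
\item[(ii)] Every derivation from $R$ to an $R$-bimodule that vanishes on $K$ and on $x_1,\ldots,x_r$ is zero.
\end{itemize}
Then $M=M_K+x_1M_E+\cdots+x_rM_E$ is a model of $R$.
\end{proposition}

\begin{proof}
We first show that
\begin{equation}\label{eq:big}
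0\to(R\otimes_ER)^r\xrightarrow{\ \iota\ }R\otimes_KR\xrightarrow{\ \mu\ }R\to0
\end{equation}
is an exact sequence of $*$-bimodules. Here $\mu$ is multiplication, and on the $i$th summand $\iota$ is given by
\[\iota_i(a\otimes b)=ax_i\otimes b+a\otimes x_ib.\]
This is well defined because $x_i$ commutes with $E$. It commutes with $*$ because the two terms containing $\epsilon_i$ cancel. Clearly $\mu$ is onto and $\mu\iota=0$.

Put $\Delta=(\Delta_1,\ldots,\Delta_r)$. Then
\begin{equation}\label{eq:taylor}
\iota\Delta(a)=a\otimes1+1\otimes a\qquad(a\in R)
\end{equation}
by (ii), since both sides are derivations and they agree on $K$ and on each $x_i$. Define $h:R\otimes_KR\to(R\otimes_ER)^r$ by $h(a\otimes b)=a\Delta(b)$, which is possible because $\Delta(K)=0$. The product rule gives $h\iota=\mathrm{id}$, and \eqref{eq:taylor} gives $\iota h(u)=u+\mu(u)\otimes1$. These two identities prove exactness.

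Next, let $m=m_0+\sum_ix_im_i$ with $m_0\in M_K$ and $m_1,\ldots,m_r\in M_E$. Then
\begin{equation}\label{eq:coefficients}
\Delta_i(m)=m_i\otimes1,\qquad m^*=\Big(m_0^*+\sum_i\epsilon_im_i^*\Big)+\sum_ix_im_i^*.
\end{equation}
So the $m_i$ are determined by $m$, the space $M$ is $*$-stable, and $m\mapsto(m_1,\ldots,m_r)$ gives an exact sequence compatible with $*$,
\begin{equation}\label{eq:small}
0\to M_K\to M\to M_E^r\to0.
\end{equation}

Apply \eqref{eq:periodic} to \eqref{eq:small} and tensor with $R$ over $\F$. Apply it also to \eqref{eq:big}. We obtain two periodic exact rows, joined by the maps defined above:
\[\setlength{\arraycolsep}{2pt}
\begin{array}{ccccccc}
R\otimes\T(M_E)^r&\to&R\otimes\T(M_K)&\to&R\otimes\T(M)&\to&R\otimes\T(M_E)^r\\
\downarrow&&\downarrow&&\downarrow&&\downarrow\\
\T(R\otimes_ER)^r&\to&\T(R\otimes_KR)&\to&\T(R)&\to&\T(R\otimes_ER)^r.
\end{array}\]
All maps are $R$-linear, so it suffices to check commutativity on elements $1\otimes[m]$.

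For the left square, let $m=m^*$ lie in the $i$th copy of $M_E$. The upper map sends $[m]$ to $[x_im+(x_im)^*]=[\epsilon_im]$. In the lower row put $u=mx_i\otimes1$. Then $u^*=m\otimes x_i+\epsilon_im\otimes1$, and so
\[\iota_i(m\otimes1)=u+u^*+\epsilon_im\otimes1.\]
Both routes therefore give $[\epsilon_im\otimes1]$. The middle square commutes because $\mu(m\otimes1)=m$. For the right square, lift a self-adjoint $m\in M$ to $m\otimes1$. By \eqref{eq:taylor}, the lower connecting map sends $[m]$ to $[\Delta(m)]$. By \eqref{eq:coefficients} this is $([m_i\otimes1])_i$, as required.

By Lemma \ref{lem:tensor}, the vertical maps involving $M_E$ and $M_K$ are bijective. Since the rows are periodic, the five lemma shows that $R\otimes_\F\T(M)\to\T(R)$ is bijective.
\end{proof}

\section{Proof of Theorem \ref{thm:expansion}}\label{sec:expansion}
Let $M_\Gamma$ be the $\F$-span of the clique monomials $z_c$. We show by induction on $n$ that $M_\Gamma$ is a model of $\D$. For $n=0$ both are equal to $\F$, and the claim is clear.

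For $n\geq1$, choose a vertex $v$. Let $\Gamma_1$ be the graph obtained by deleting $v$, and let $\Gamma_0$ be the subgraph induced on the neighbors of $v$. By Lemma \ref{lem:field}, the skew fields $K$ and $E$ of Proposition \ref{prop:derivation} are those of $\Gamma_1$ and $\Gamma_0$. By induction, they have the models $M_{\Gamma_1}$ and $M_{\Gamma_0}$. Sorting the cliques by whether they contain $v$ gives
\[M_\Gamma=M_{\Gamma_1}+z_vM_{\Gamma_0}.\]
Now apply Proposition \ref{prop:model} with $R=\D$, $r=1$, and $x_1=z_v$. Hypothesis (i) is Proposition \ref{prop:derivation}, and (ii) holds because $K$ and $z_v$ generate $\D$. This completes the induction.

It remains to compute $\T(M_\Gamma)$. The $y_c$ form a basis of $M_\Gamma$, since $y_c$ differs from $z_c$ by monomials of smaller cliques. Write $y_c=a_1\cdots a_s$, where $a_j=z_{i_j}$ for odd $j$ and $a_j=z_{i_j}^*$ for even $j$. These factors commute, so telescoping gives
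\begin{equation}\label{eq:telescope}
y_c+y_c^*=\sum_{j=1}^sa_1\cdots a_{j-1}(a_j+a_j^*)a_{j+1}^*\cdots a_s^*=\sum_{j=1}^s\epsilon_{i_j}y_{c\setminus\{i_j\}}=y_{\partial_\epsilon c}.
\end{equation}
Thus $\xi\mapsto y_\xi$ carries the boundary map on $\bigoplus_s\F\otimes_{\F_2}C_s$ to the map $m\mapsto m+m^*$ on $M_\Gamma$. It follows that
\begin{equation}\label{eq:homology}
\T(M_\Gamma)\cong\bigoplus_s\F\otimes_{\F_2}H_s(\Gamma,\epsilon),
\end{equation}
where scalars act on the first factor through their squares. The classes $[\lambda y_\xi]$, with $\lambda\in\Lambda$ and $\xi\in\Xi$, are therefore an $\F$-basis of $\T(M_\Gamma)$. As $M_\Gamma$ is a model, they are a $\D$-basis of $\T(\D)$. This is the existence and uniqueness asserted in Theorem \ref{thm:expansion}.\qed

\section{Schur Complements and Their Diagonals}\label{sec:schur}
We begin with the standard linearization of rational functions.

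\begin{lemma}\label{lem:linear}
Let $Q$ be a matrix over a skew field generated by the central subfield $\F$ and elements $t_1,\ldots,t_r$. Then $Q=BL^{-1}C$, where $B$ and $C$ have entries in $\F$ and $L$ is an invertible affine linear pencil in $t_1,\ldots,t_r$.
\end{lemma}

\begin{proof}
The scalars of the form $bL^{-1}c$ are closed under addition, by taking direct sums of pencils. The pencils
\[\begin{bmatrix}1&t_i\\0&1\end{bmatrix},\qquad\begin{bmatrix}L&cb'\\0&L'\end{bmatrix},\qquad\begin{bmatrix}0&b\\c&L\end{bmatrix}\]
show that they include each $t_i$ and are closed under products and under inversion of nonzero elements. They also include $\F$, so every scalar has this form. A direct sum over the entries of $Q$ finishes the proof.
\end{proof}

Let $\T_d\subseteq\T(\D)$ be the $\D$-span of the classes of the self-adjoint polynomials of degree at most $d$. The following extends the reduction to diagonal entries in \cite{EOW} and the ample hull theorem in \cite{SW}.

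\begin{proposition}\label{prop:schur}
Let $d\geq1$. A self-adjoint $F\in\D^{k\times k}$ has a self-adjoint realization of degree at most $d$ if and only if $[F_{ll}]\in\T_d$ for all $l$.
\end{proposition}

\begin{proof}
Suppose $F=A/A_{22}$, and put $W=\begin{bmatrix}I&-A_{12}A_{22}^{-1}\end{bmatrix}$. Then $WA=\begin{bmatrix}F&0\end{bmatrix}$, so $F=WAW^*$. In $F_{ll}$, the contributions of the off-diagonal entries of $A$ pair up into traces. Hence $[F_{ll}]=\sum_jW_{lj}\cdot[a_j]\in\T_d$, where the $a_j$ are the diagonal entries of $A$.

Conversely, suppose $F_{ll}=g_l+g_l^*+\sum_jq_{lj}p_{lj}q_{lj}^*$, where the $p_{lj}$ are self-adjoint polynomials of degree at most $d$. Let $G$ be upper triangular, with diagonal entries $g_l$ and the same entries as $F$ above the diagonal. Let $P$ be the diagonal matrix of all the $p_{lj}$. Let $Q_0$ have the corresponding columns $q_{lj}e_l$, where $e_l$ is the $l$th standard basis vector. Then
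\begin{equation}\label{eq:QSQ}
F=G+G^*+Q_0PQ_0^*=QSQ^*,\quad Q=\begin{bmatrix}G&I&Q_0\end{bmatrix},\quad S=\begin{bmatrix}0&I&0\\I&0&0\\0&0&P\end{bmatrix}.
\end{equation}
Write $Q=BL^{-1}C$ by Lemma \ref{lem:linear}, and set
\begin{equation}\label{eq:realizer}
A=\left[\begin{array}{c|cc}0&B&0\\\hline B^*&0&L^*\\0&L&CSC^*\end{array}\right].
\end{equation}
This matrix is self-adjoint and has degree at most $d$. Its lower right block has the inverse
\[\begin{bmatrix}-L^{-1}CSC^*(L^*)^{-1}&L^{-1}\\(L^*)^{-1}&0\end{bmatrix},\]
so its Schur complement is $QSQ^*=F$.
\end{proof}

To determine $\T_d$ we need a combinatorial fact, proved in the appendix. For a monomial $u$ in $\F[z]_\Gamma$, let $\bar u$ be its reversal, and extend reversal linearly. Call $u$ a \emph{palindrome} if $\bar u=u$ in $\F[z]_\Gamma$.

\begin{lemma}\label{lem:palindrome}
Every palindrome equals $vz_c\bar v$ for a unique monomial $v$ and a unique clique $c$.
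\end{lemma}

\begin{proposition}\label{prop:degree}
For $d\geq0$, the classes $[\lambda y_\xi]$ with $\lambda\in\Lambda$, $\xi\in\Xi$, and $|\xi|\leq d$ form a basis of $\T_d$.
\end{proposition}

\begin{proof}
These classes lie in $\T_d$ and are independent by Theorem \ref{thm:expansion}. We show by induction on $d$ that they span the class of every self-adjoint polynomial $p$ of degree at most $d$. For $d=0$ this follows from \eqref{eq:homology}.

Let $d\geq1$. For any monomial $u$, the polynomial $u^*$ equals $\bar u$ plus terms of lower degree. Hence the part of $p$ of degree $d$ is fixed by reversal. By Lemma \ref{lem:palindrome}, it equals
\[g+\bar g+\sum_vv\,z_{\xi_v}\bar v,\]
where $g$ is homogeneous of degree $d$, the $v$ are distinct monomials, and $\xi_v\in\F\otimes C_{d-2\deg v}$. Then
\[p'=p+g+g^*+\sum_vv\,y_{\xi_v}v^*\]
has degree less than $d$. By \eqref{eq:telescope}, $p'+p'^*=\sum_vv\,y_{\partial_\epsilon\xi_v}v^*$. Let $h$ be the part of $p'$ of degree $d-1$. Comparing the terms of that degree gives
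\[h+\bar h=\sum_vv\,z_{\partial_\epsilon\xi_v}\bar v.\]
No palindrome occurs on the left, and only palindromes occur on the right, so both sides vanish. The uniqueness in Lemma \ref{lem:palindrome} now gives $\partial_\epsilon\xi_v=0$ for every $v$.

Thus $p'$ and all the $y_{\xi_v}$ are self-adjoint, and $[p]=[p']+\sum_vv\cdot[y_{\xi_v}]$. The first term lies in the required span by induction, and the others do by \eqref{eq:homology}.
\end{proof}

\subsection{Homogeneous Functions}

\begin{lemma}\label{lem:homogeneous}
Suppose $\epsilon=\mathbf 0$ and $\Gamma$ is connected. Then $z_1\D_0z_1^{-1}=\D_0=\D_0^*$. Every self-adjoint $f\in\D_1$ has an expansion \eqref{eq:expansion} in which $g\in\D_1$, only cliques $c$ of odd size occur, and $q_{c\lambda}\in\D_{(1-|c|)/2}$.
\end{lemma}

\begin{proof}
On an edge we have $z_i^{-1}z_j=z_jz_i^{-1}$. Multiplying along paths shows that the elements $z_1^{-1}z_j$ and the elements $z_jz_1^{-1}$ generate the same group. Both conjugation by $z_1$ and $*$ carry the first family to the second. This proves the first assertion.

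The sum $R=\sum_{s\in\mathbb Z}\D_s$ is direct. Indeed, in the series representation of $\D$ (see the appendix), elements of $\D_s$ involve only group elements of total exponent $s$. So $R$ is a skew Laurent polynomial ring in $z_1$ over $\D_0$. It is therefore an Ore domain, and its skew field of fractions is $\D$. Each $\D_s$ is $*$-stable, so
\[\T(R)=\bigoplus_s\T(\D_s),\qquad\D_j\cdot\T(\D_s)\subseteq\T(\D_{s+2j}).\]

Take any expansion \eqref{eq:expansion} of $f$, and choose a nonzero $a\in R$ such that $ag$ and all $aq_{c\lambda}$ lie in $R$. In $\T(R)$ we then have
\[a\cdot[f]=\sum_{c,\lambda}(aq_{c\lambda})\cdot[\lambda z_c].\]
Let $a_j\in\D_j$ be a nonzero component of $a$. The components of degree $2j+1$ give $a_j\cdot[f]=\sum b_{c\lambda}\cdot[\lambda z_c]$, summed over cliques of odd size, with $b_{c\lambda}\in\D_{j+(1-|c|)/2}$. Acting by $a_j^{-1}\in R$ gives the required identity in $\T(\D_1)$.
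\end{proof}

\section{Proof of Theorem \ref{thm:realization}}\label{sec:realization}
(a): This follows from Theorem \ref{thm:expansion} and Propositions \ref{prop:schur} and \ref{prop:degree}.

(b): The homomorphism $\pi:\OO\to\D$ exists by (F1). The set of matrices inverted in the definition of $\OO$ is $*$-stable. Hence $\OO$ is $*$-stable and $\pi$ commutes with $*$. If $F=A/A_{22}$ is an SBR, read the pencil $A$ in free variables. Its Schur complement is then a self-adjoint matrix over $\OO$ whose image is $F$.

For the converse, apply Proposition \ref{prop:derivation} to the graph with no edges, for which $E=\F$. By \eqref{eq:inverse}, the resulting derivations map $\OO$ into $\OO\otimes_\F\OO$. The same formula shows that a derivation on $\OO$ vanishing on $\F$ and on all $z_i$ is zero. So Proposition \ref{prop:model} applies with $R=\OO$, $E=K=M_E=M_K=\F$, and $x_i=z_i$. It shows that $\F+\F z_1+\cdots+\F z_n$ is a model of $\OO$. Each diagonal entry of $\widetilde F$ therefore has the form $g+g^*+\sum_jq_jp_jq_j^*$, with $g,q_j\in\OO$ and $p_j$ self-adjoint of degree at most $1$. Applying $\pi$ gives $[F_{ll}]\in\T_1$, and Proposition \ref{prop:schur} gives an SBR.

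(c): The derivation $\partial/\partial z_i$ commutes with $*$, because $f\mapsto(\partial f^*/\partial z_i)^*$ is a derivation with the same values on the generators. So it acts on $\T(\D)$. This action is $\D$-linear, since for self-adjoint $f$,
\[\frac{\partial}{\partial z_i}(qfq^*)=q\frac{\partial f}{\partial z_i}q^*+h+h^*,\qquad h=\frac{\partial q}{\partial z_i}fq^*.\]
Consequently, for an edge $\{i,j\}$,
\[\left[\frac{\partial^2f}{\partial z_i\partial z_j}\right]=\sum_{c\supseteq\{i,j\}}\sum_{\lambda\in\Lambda}q_{c\lambda}(f)\cdot[\lambda z_{c\setminus\{i,j\}}].\]
By Theorem \ref{thm:expansion}, this vanishes exactly when $q_{c\lambda}(f)=0$ for all $\lambda$ and all cliques $c$ containing the edge. A clique contains an edge if and only if $|c|\geq2$, so (c) follows from (a).

(d): If $F=A/A_{22}$ is an hSBR, then $z_1^{-1}A$ has entries in $\D_0$ and its Schur complement is $z_1^{-1}F$. Hence $F\in\D_1^{k\times k}$.

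Conversely, let $F\in\D_1^{k\times k}$ have an SBR. By (a) and Lemma \ref{lem:homogeneous}, we can arrange in \eqref{eq:QSQ} that $G$ has entries in $\D_1$, that $Q_0$ has entries in $\D_0$, and that the diagonal entries of $P$ have the form $\lambda z_i$. Replace the block $G$ of $Q$ by $Gz_1^{-1}$, and the two identity blocks of $S$ by $z_1I$. Then $F=QSQ^*$ still holds, with $Q$ a matrix over $\D_0$ and $S$ a homogeneous symmetric pencil.

Apply Lemma \ref{lem:linear} to $Q$ and the generators $z_iz_1^{-1}$ of $\D_0$. An affine pencil in these generators has the form $Lz_1^{-1}$, with $L$ a homogeneous linear pencil in $z$. Thus $Q=(z_1B_0)L^{-1}C$ with $B_0$ and $C$ constant. Taking $B=z_1B_0$ in \eqref{eq:realizer} gives an hSBR of $F$.\qed

\begin{proof}[Proof of Corollary \ref{cor:graphs}]
By Theorem \ref{thm:realization}(a), all self-adjoint matrices have SBRs exactly when $H_s(\Gamma,\epsilon)=0$ for every $s\geq2$. This gives (i) and (iii). For (ii), suppose $\Gamma$ has no triangles. Then every clique of odd size is a single vertex, so Lemma \ref{lem:homogeneous} and Theorem \ref{thm:realization}(a),(d) give an hSBR. If $c$ is a triangle, then $z_1^{-1}z_cz_1^{-1}$ is a self-adjoint element of $\D_1$ with no SBR.
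\end{proof}

\section{Proof of Theorem \ref{thm:extension}}\label{sec:extension}
Write $\D'=\K(w)_{\Gamma'}$. Suppose first that (ii) fails. Then some cycle $\xi$ of $\Gamma$ with $|\xi|\geq2$ is not a boundary in $\Gamma$, but equals $\partial_{\epsilon'}\eta$ in $\Gamma'$. We may include $\xi$ in $\Xi$, so $y_\xi$ has no SBR over $\D$ by Theorem \ref{thm:realization}(a). On the other hand, $y_\xi=y_\eta+y_\eta^*$ by \eqref{eq:telescope}, so it has an SBR over $\D'$. Thus (i) fails.

Now assume (ii), and let $F$ be a matrix over $\D$ with an SBR over $\D'$. Then $F$ is self-adjoint. Enlarging $\K$ preserves the SBR, so we may assume that $\K$ is perfect. By (ii), the members of $\Xi$ with $|\xi|\geq2$ can be included in a corresponding set of cycles $\Xi'$ for $\Gamma'$. Expand a diagonal entry $f$ of $F$ over $\D$ as in \eqref{eq:expansion}. In $\T(\D')$ we get
\[[f]=\sum_{\xi\in\Xi}r_\xi\cdot[y_\xi],\qquad r_\xi=\sum_{\lambda\in\Lambda}\sqrt\lambda\,q_{\xi\lambda}.\]
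By Propositions \ref{prop:schur} and \ref{prop:degree} for $\D'$, both $[f]$ and the terms with $|\xi|\leq1$ lie in the span of the $[y_{\xi'}]$ with $\xi'\in\Xi'$ and $|\xi'|\leq1$. Theorem \ref{thm:expansion} for $\D'$ then gives $r_\xi=0$ whenever $|\xi|\geq2$.

The elements $\sqrt\lambda$ are linearly independent over $\F$, because their squares are linearly independent over the subfield of squares of $\F$. By Lemma \ref{lem:field}, they remain independent over $\D$. Hence $q_{\xi\lambda}=0$ whenever $|\xi|\geq2$, and $F$ has an SBR over $\D$ by Theorem \ref{thm:realization}(a).\qed

\section*{Appendix: Auxiliary Proofs and a Remark}

\begin{proof}[Proof of Lemma \ref{lem:field}]
Let $G_\Gamma$ be the right-angled Artin group of $\Gamma$, that is, the group with the same generators and commutation relations as $\F[z]_\Gamma$. The monoid of monomials is well known to embed in $G_\Gamma$, and $G_\Gamma$ is residually torsion-free nilpotent \cite{DK}. Fix an invariant order, and let $\D$ be the skew subfield of $\F((G_\Gamma))$ generated by $\F[z]_\Gamma$. By (F3), it is universal for $\F[G_\Gamma]$.

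Let $\phi$ be a homomorphism from $\F[z]_\Gamma$ to a skew field $U$, and let $S$ be a matrix with $\phi(S)$ invertible. For a central indeterminate $t$, the elements $\phi(z_i)+t$ of $U((t))$ are nonzero and satisfy the commutation relations. Together with $\phi|_\F$, they define a homomorphism $\F[G_\Gamma]\to U((t))$. The image of $S$ is a matrix polynomial in $t$ with invertible constant term, so it is invertible. Hence $S$ is invertible over $\D$, and $\D$ is universal for $\F[z]_\Gamma$.

The map $a\mapsto a^*$ from $\F[z]_\Gamma$ to the opposite skew field of $\D$ also defines a universal skew field of fractions. By (F1), $*$ therefore extends to an anti-automorphism of $\D$. Its square fixes the generators, so it is an involution.

Finally, $G_\Gamma$ is a subgroup of $G_{\Gamma'}$, as one sees by sending the additional generators to $1$. Restricting an order of $G_{\Gamma'}$ gives $\F((G_\Gamma))\subseteq\K((G_{\Gamma'}))$. This proves the assertion about subfields. The assertion about linear independence follows by comparing coefficients of series.
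\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:palindrome}]
We use the heap of a monomial \cite{Vie}. Take a word representing $u$, and partially order its positions by the transitive closure of the following relation: $a\prec b$ if $a$ comes before $b$ and their letters are equal or nonadjacent. This labeled poset depends only on $u$, and its linear extensions give the words representing $u$. The occurrences of each letter form a chain.

If $u=\bar u$, the poset has an order-reversing bijection $\sigma$ that preserves letters. It reverses the chain of each letter, so it is unique, it is an involution, and $a$ is always comparable with $\sigma a$. Put
\[V=\{a:a\prec\sigma a\},\qquad Y=\{a:a=\sigma a\}.\]
If $b\prec a$ and $a\in V\cup Y$, then $b\prec a\preceq\sigma a\prec\sigma b$, so $b\in V$. Hence $V$ and $V\cup Y$ are closed downward, and $Y$ is an antichain. The letters of $Y$ therefore form a clique $c$. Listing $V$, then $Y$, then $\sigma V$ gives $u=vz_c\bar v$.

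Conversely, in any such factorization, $\sigma$ must exchange the positions of $v$ and $\bar v$ and fix those of $z_c$. So $v$ and $c$ are determined by $V$ and $Y$.
\end{proof}

We close with a remark that is not used above. For $\epsilon=\mathbf 1$, the number $\dim H_s(\Gamma,\epsilon)$ is the $s$th mod $2$ $L^2$-Betti number of $G_\Gamma$, by the computations of Avramidi, Okun, and Schreve \cite{AOS} and of Fisher, Hughes, and Leary \cite{FHL}. For perfect $\F$ and $s\geq2$, Propositions \ref{prop:schur} and \ref{prop:degree} therefore interpret this invariant in realization theory. It is the dimension over $\D$ of the scalar functions with a self-adjoint realization of degree at most $s$, modulo those with one of degree at most $s-1$.

\end{document}
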